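# The Best Threshold for Randomized Sequential Projection in Strictly Concave Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller's randomized sequential projection algorithm for quadratic programming has a threshold parameter $K$. When at most $K$ multipliers are negative, it drops the corresponding constraints. Otherwise it recurses on a random active constraint. We ask how $K$ should be chosen. For nondegenerate programs with a strictly concave objective and $m$ constraints, and with warm-started recursive calls, we prove that the worst-case expected number of iterations is

$$\exp\Theta\left(\frac{m}{\sqrt{K+1}}+K\ln\frac{em}{K}\right),$$

uniformly for $0\le K\le m$. In this setting, the subexponential behavior that Miller conjectured fails for every fixed threshold, and holds exactly when $K\to\infty$ and $K=o(m)$.

The best threshold has order $(m/\ln m)^{2/3}$ and gives $\exp\Theta(m^{2/3}\ln^{1/3}m)$ iterations. Tuning the threshold to the instance cannot improve this order: for each large $m$, a single instance forces it for all thresholds.

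**Key words:** Quadratic Programming, Active Set Methods, Random Facet, Lower Bounds, Randomized Algorithm

## 1 Introduction

The subject of this paper is the quadratic program (QP)

$$\max\ f(x)=c^Tx+\tfrac12x^TQx\qquad\text{s.t. } Ax\le b, \tag{1}$$

with $n$ variables, $m$ constraints and a negative definite matrix $Q$. We are interested in bounds that do not depend on the size of the data.

For linear programming (LP), the first subexponential bounds of this kind are due to Kalai [11] and to Matoušek, Sharir and Welzl [13]. Their Random-Facet rule chooses an active constraint at random and solves the problem on that facet recursively. Its analysis needs many active constraints to choose from. At a vertex there are $n$, but an active set method for QP may stop in the interior of a large face. Gärtner [9] identified this difficulty and overcame it with a more elaborate algorithm that enlarges the set of candidates. It makes $\exp O(\sqrt m)$ expected calls to an improvement oracle.

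On the side of lower bounds, Matoušek [12] showed that Random-Facet can need $\exp\Omega(\sqrt m)$ steps on abstract problems. Friedmann, Hansen and Zwick [8] obtained $\exp\tilde\Omega(m^{1/3})$ on actual LPs. For Wolfe's method for QP, exponential bounds are known for several deterministic rules [4, 5], and bounds up to $\exp\tilde\Omega(\sqrt m)$ for randomized ones [5]. The exponential bound of [2] holds for all rules, but concerns the maximization of convex functions.

Miller [14] proposed an active set method for (1), the Quadratic Sequential Projection (QSP) algorithm, which drops all constraints with negative multipliers at once. Its randomized version, RQSP, recurses on a random facet only when more than $K$ multipliers are negative. Miller expected RQSP to be subexponential and left its analysis open. In his analysis of the randomized LP algorithm, $K$ is a constant.

In this paper we ask what the threshold contributes and how large it should be. We assume nondegeneracy (Section 2), and we let recursive calls inherit the active constraints with positive multipliers (Section 3.1). We show that the logarithm of the worst-case expected number of iterations then has order

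$$\frac{m}{\sqrt{K+1}}+K\ln\frac{em}{K}, \tag{2}$$

where the second term is $0$ for $K=0$. The threshold guarantees each random choice more than $K$ candidates, which accounts for the first term. It also permits long deterministic stretches, which accounts for the second. The main work is to show that actual QPs attain both terms.

The best value of (2) has order $m^{2/3}\ln^{1/3}m$. Thus a threshold alone makes facet recursion subexponential for QP, but no threshold makes it as fast as Gärtner's algorithm. For every $K$, our lower bound exceeds those quoted above for randomized rules, including the abstract one. We know of no earlier nontrivial upper or lower bound for RQSP, and we use none of the complexity claims of [14].

Section 3 states the algorithm and proves the upper bound. Sections 4 and 5 construct instances for the two terms of (2). Section 6 combines them into the main results, Theorems 4 and 5.

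## 2 Background theory and assumptions

Let $P=\{x:Ax\le b\}$. For a set $W$ of constraints, let $H_W=\{x:A_ix=b_i,\ i\in W\}$ and $F_W=P\cap H_W$. We write $W+i$ and $W-i$ for insertion and deletion.

**Assumption 1 (Strict concavity)** *$Q$ is negative definite.*

**Assumption 2 (Primal nondegeneracy)** *$P$ has an interior point, and the rows that are tight at any point of $P$ are linearly independent.*

If $F_W\neq\emptyset$, then $f$ has a unique maximizer $x(W)$ on $H_W$, and there are unique multipliers with $\nabla f(x(W))=\sum_{i\in W}\mu_i(W)A_i^T$. We call $W$ *stationary* if $x(W)\in P$.

**Assumption 3 (Dual nondegeneracy)** *All multipliers of a stationary set are nonzero.*

A stationary set $W$ contains every constraint that is tight at $x(W)$, since a further one could be added with multiplier zero. The Karush–Kuhn–Tucker conditions give the following fact.

**(KKT)** If $W$ is stationary, $E\subseteq W$, and $\mu_i(W)>0$ for all $i\in W\setminus E$, then $x(W)$ is the unique maximizer of $f$ on $F_E$.

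## 3 The RQSP algorithm

### 3.1 The framework

We measure the running time in *passes*. A pass is Miller's Process and Find procedure for QP, without its final deletion step. It solves at most $n+1$ linear systems.

**Algorithm 1** Pass$(x,W)$

    Given: an active set W and a point x in F_W.
    While x(W) is not in P do
        Move x toward x(W) as far as P permits.
        Add to W one constraint that is tight at x and violated by x(W).
    End-do
    Return (x(W), W).

**Algorithm 2** RQSP$(E,x,W)$

    Given: fixed constraints E, an active set W ⊇ E, and x in F_W.
    Repeat
        Set (x, W) = Pass(x, W) and N = { j in W \ E : μ_j(W) < 0 }.
        If N is empty, return (x, W).
        If |N| ≤ K, set W = W \ N.
        Else
            Choose i in W \ E uniformly at random, and a set D ⊆ N − i.
            Set (x, W) = RQSP(E + i, x, W \ D).
            If μ_i(W) < 0, set W = W − i.

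The initial call has $E=W=\emptyset$ and an interior point $x$. For $K=m$ we obtain the QSP algorithm.

The initial active set of a recursive call is left implicit in [14]. The natural reading is $D=N-i$, while $D=\emptyset$ is the convention of Random-Facet. All our results hold for any rule that selects $D$, and breaks ties in Algorithm 1, on the basis of the past. By a *warm start* we mean only that constraints with positive multipliers are kept.

**Lemma 1.** *Let $W$ be stationary, and let $D\subseteq W$ be a nonempty set of constraints with negative multipliers. The pass from $(x(W),W\setminus D)$ strictly increases $f$.*

**Proof:** Every nonzero move in a pass increases $f$. If there is no such move, the pass ends at $x(W)$, and hence with active set $W$. Let $j\in D$ be the last constraint added, so that $x'=x(W-j)$ violates $j$. Then

$$\nabla f(x(W))^T(x'-x(W))=\mu_j(W)(A_jx'-b_j)<0.$$

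Concavity gives $f(x')<f(x(W))$, although $x(W)\in H_{W-j}$. This is a contradiction. □

It follows, by downward induction on $|E|$, that each call returns the maximizer on $F_E$, and that the values at the ends of its own passes strictly increase. The only case not covered by Lemma 1 is a recursive call that returns with $\mu_i>0$. The returned point is then optimal on $F_E$ by (KKT), while the previous point was not.

### 3.2 An upper bound

The next lemma is the QP form of a counting idea in [14, Lemma 5]; compare also [3]. The lemma after it adapts the ranking argument of [11, 13].

**Lemma 2.** *At most $\sum_{k\le K}\binom mk$ of a call's own passes end with $|N|\le K$.*

**Proof:** By (KKT), a pass ends at the maximizer on $F_{E\cup N}$. The values increase, so no set $N$ occurs twice in one call. □

**Lemma 3.** *The expected total number of calls is at most $\lambda^m$, where $\lambda=1+2/\sqrt{K+1}$.*

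**Proof:** Suppose that a call has just ended a pass at $x$. Say that $j\notin E$ is *live* if $F_{E+j}$ contains a point of value at least $f(x)$. The live set of a call only shrinks, and it contains $W\setminus E$.

We claim that if at most $r$ constraints are live, then the expected number of calls created, at any depth, before this call returns is at most $\lambda^r-1$. This is clear for $r=0$, and we use induction on $r$.

Consider the next random choice of the call, if there is one. It has $a$ candidates, where $K+1\le a\le r$. Order them as $i_1,\dots,i_a$ so that the maxima of $f$ on the faces $F_{E+i_k}$ are nondecreasing, and suppose that $i_k$ is chosen.

After its first pass, the new call has at most $r-1$ live constraints. With its descendants it therefore contributes at most $\lambda^{r-1}$ in expectation. When it returns, either the parent finishes without further recursion, or Lemma 1 shows that $i_1,\dots,i_k$ are not live after the parent's next pass. The expectation is thus at most

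$$\lambda^{r-1}+\frac1a\sum_{k=1}^a(\lambda^{r-k}-1)\le\lambda^r\left(\frac1\lambda+\frac1{a(\lambda-1)}\right)-1\le\lambda^r-1,$$

because $a(\lambda-1)^2\ge4\ge\lambda$. □

Every pass that ends with $|N|>K$ creates a call, so the two lemmas give the following.

**Theorem 1.** *Under Assumptions 1–3, the expected number of passes of Algorithm 2 is at most*

$$\Big(1+\sum_{k\le K}\binom mk\Big)\exp\frac{2m}{\sqrt{K+1}}.$$

## 4 Small thresholds

### 4.1 Programs that evaluate networks

In this section the constraints are $x\ge0$, and we identify each constraint with its variable. A *network* is a list of affine forms $\ell_j(x)=a_j+\sum_{i<j}a_{ji}x_i$, $j=1,\dots,n$, where the $a_j$ are odd integers and the $a_{ji}$ are even integers.

For a set $W$ of variables, define $z(W)$ recursively by $z_j=0$ for $j\in W$ and $z_j=\ell_j(z)$ for $j\notin W$. The odd integer $\ell_j(z(W))$ is the *input* of $j$ under $W$. We use the strictly concave objective

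$$f(x)=-\tfrac12\sum_j\varepsilon^j\,(x_j-\ell_j(x))^2. \tag{3}$$

Rapidly decreasing weights of this kind are used to simulate circuits in [6].

**Lemma 4.** *For sufficiently small $\varepsilon>0$, the following hold for every $W$. If $j\notin W$, then $x_j(W)$ has the sign of the input of $j$. If $j\in W$, then $\mu_j(W)$ has the opposite sign. In particular, Assumptions 1–3 hold.*

**Proof:** Put $r_j=x_j-\ell_j(x)$. Then

$$-\varepsilon^{-j}\,\partial f/\partial x_j=r_j-\sum_{k>j}\varepsilon^{k-j}a_{kj}r_k. \tag{4}$$

The point $x(W)$ is defined by $x_j=0$ for $j\in W$ and by the vanishing of (4) for $j\notin W$. At $\varepsilon=0$ this system is unit triangular with solution $z(W)$, so $x(W)\to z(W)$ as $\varepsilon\to0$. For $j\in W$, expression (4) equals $\varepsilon^{-j}\mu_j(W)$ and tends to $-\ell_j(z(W))$. Inputs are nonzero, and there are finitely many sets $W$. □

Thus a pass adds only variables with negative input, and it ends when no inactive variable has negative input. The set $N$ consists of the variables of $W\setminus E$ with positive input.

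### 4.2 The instance

Fix an even integer $h\ge730$ and an integer $T\ge1$. The variables are, in order:

- a *starter* $w$;
- level $0$, consisting of $h^2/2$ *voters* $y_{0,j}$;
- levels $t=1,\dots,T$, each consisting of $2h$ *clock* variables $u_{t,p}$ followed by $730h$ voters $y_{t,j}$;
- $2h^2$ *alarms* for each *block*, where the levels $1,\dots,T$ are divided into consecutive blocks of $h$ levels (the last may be shorter).

There are at most $734hT+3h^2$ variables. The indices $j$ and $p$ start at $1$, and a voter is *even* or *odd* according to $j$. The forms are as follows.

| Variable | Form |
|---|---|
| $w$ | $-1$ |
| $y_{0,j}$ | $1+2w$ |
| $u_{t,1}$ | $1+2\sum_j(-1)^jy_{t-1,j}$ |
| $u_{t,p}$, $p\ge2$ | $2u_{t,p-1}-1$ |
| $y_{t,j}$, $t\ge1$ | $2u_{t,2h}-1$ |
| an alarm | $1+2\sum_{t\text{ in its block}}\sum_p(-1)^pu_{t,p}$ |

Let $Y_t$ be the set of voters of level $t$, and $Z_t$ the set of alarms of the block containing $t$.

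The idea, for $K$ of order $h^2$, is the following. The clock is released one variable per pass, much like a deceleration lane in [7]. Every second step gives the alarms negative multipliers and forces a random choice. There are $\Theta(h)$ voters among $O(h^2)$ candidates, so $h$ choices are likely to fix a large constant number of voters. As the recursion unwinds, these voters switch the next level off and on several times. A level uses up at most $h$ alarms, so $h$ levels can share one set of alarms. Each doubling of the work therefore costs only $O(h)$ variables.

For $t\ge1$, a set $E$ is *$t$-admissible* if it contains no clock variable, no voter of a level after $t$, and equally many even and odd voters of each level before $t$. It is *$t$-fresh* if, in addition, it avoids $Y_t$ and contains at most $hs$ alarms from each block, where $s$ is the number of levels of that block that precede $t$.

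A call is in *position $(t,p)$*, $0\le p\le2h$, if it has just ended a pass, $E$ is $t$-admissible, and

$$W=E\cup\{w\}\cup\{u_{t,p'}:p'>p\}\cup Y_t\cup Z, \tag{5}$$

where $Z\subseteq Z_t$, and $Z=Z_t$ if $p$ is odd. It is *ready at level $t$* if it is in position $(t,0)$ and $E$ is $t$-fresh.

Under (5), and whichever alarms are active, all inputs are $+1$ except the following, which are $-1$:

- those of $w$ and of the $u_{t,p'}$ with $p'>p+1$;
- those of $Y_t$, if $p<2h$;
- those of $Z_t$, if $p$ is odd.

Indeed, the voters of every level cancel in the form of the next clock, and a clock consisting only of ones or only of zeros contributes nothing to the alarms. Hence for $p<2h$ we have $N=\{u_{t,p+1}\}$ if $p$ is odd, and $N=\{u_{t,p+1}\}\cup(Z\setminus E)$ if $p$ is even. For $p=2h$ we have $N\supseteq Z\setminus E$.

**Lemma 5.** *Suppose that a call is in position $(t,p)$ with $p<2h$ and does not choose a clock variable there. The next pass, made by this call or by its child, ends in position $(t,p)$ or $(t,p+1)$. The second case occurs whenever no random choice is made. After a move from an odd $p$ to $p+1$, all of $Z_t$ is active.*

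**Proof:** A chosen variable lies in $\{w\}\cup Y_t\cup Z_t$, so the fixed set remains $t$-admissible. If $u_{t,p+1}$ is not dropped, then only alarms with positive input can be dropped. No input changes, and the pass adds nothing.

If $u_{t,p+1}$ is dropped, the inputs become those listed for $p+1$. When $p+1$ is even, nothing else was dropped and nothing is added. When $p+1$ is odd, the pass adds exactly the inactive members of $Z_t$. □

**Lemma 6.** *Let $0\le t<T$. Suppose that a call whose set $E$ is $(t+1)$-fresh chooses an even voter $i\in Y_t$. One pass after its child returns, this call is ready at level $t+1$.*

**Proof:** Let $W^*$ consist of $E$, $i$, $w$ and all variables of level $t+1$. Under $W^*$, the inactive voters of level $t$ have signed sum $-1$. Hence the variables of level $t+1$ have input $-1$, as does $w$, and all other inputs are $+1$. By Lemma 4 and (KKT), $x(W^*)$ is the maximizer on $F_{E+i}$. The child therefore returns $W^*$, whatever route it takes.

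The voter $i$ has positive input and is dropped. The set $W^*-i$ has the form (5) for position $(t+1,0)$, so the next pass adds nothing. □

### 4.3 Expected complexity

**Lemma 7.** *Let $K\le h^2$. If a call is ready at level $t$, the expected number of passes, at all depths, made from then until it returns is at least $2^{T-t}$.*

**Proof:** We use downward induction on $t$. The case $t=T$ holds because $N\ne\emptyset$. Let $t<T$ and $q=73$. Follow the algorithm until it has chosen $q$ voters, or has chosen a clock variable, or has made $h$ choices. Call the first outcome a *success*.

*The choices are made.* During this period Lemma 5 applies and no call returns, so the choices are nested. Before each choice, the number of fixed members of $Z_t$ is at most $h(h-1)+(h-1)<h^2$. On first arrival at each of $p=2,4,\dots,2h$, we therefore have $|N|>h^2\ge K$, and a choice is made. So the period ends no later than the first choice in position $(t,2h)$.

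*Success is likely.* At each choice there are at least $10qh-q\ge9qh$ voters among the candidates, and at most $2h$ clock variables. The other candidates, which we call *neutral*, number at most $3h^2$.

Generate the choices by drawing a uniformly random ordering $\pi$ of $Y_t$ in advance. At each choice, first draw the type of the candidate with the correct probabilities. If it is a voter, take the next one in $\pi$. The following estimates hold for each fixed $\pi$.

A non-neutral choice is a clock variable with conditional probability at most $2/(9q)$. So the period ends with a clock variable with probability at most $2/9$. Since $h\ge9q$, each choice is non-neutral with conditional probability at least

$$\frac{9qh}{9qh+3h^2}\ge\frac{2q}{h}.$$

Compare with a binomial variable of mean $2q$ and apply Chebyshev's inequality. The probability that $h$ choices are made and fewer than $q$ of them are non-neutral is at most $2/q$. Success therefore has probability at least $1-2/9-2/73>2/3$.

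*Many voters restart the next level.* Let $S_k$ be the number of even voters minus the number of odd voters among the first $k$ of $\pi$. Call $k\le q$ *good* if $S_{k-1}=0$ and $S_k=1$. With $V=365h$, the index $k=2i+1$ is good with probability

$$\frac12\,\frac{\binom Vi^2}{\binom{2V}{2i}}=\frac12\binom{2i}{i}\frac{\binom{2V-2i}{V-i}}{\binom{2V}{V}}\ge\frac12\binom{2i}{i}4^{-i}.$$

Using $\binom{2a}{a}4^{-a}\ge1/(2\sqrt a)$, the expected number of good indices is at least

$$\frac12\sum_{i=0}^{36}\binom{2i}{i}4^{-i}=\frac{73}{2}\binom{72}{36}4^{-36}\ge\frac{73}{24}>3.$$

If we count good indices only in case of success, their expected number is still at least $2$.

Suppose that we have a success and that $k$ is good. The call that chose the $k$th voter has a $(t+1)$-fresh fixed set, and that voter is even. By Lemma 6, this call later becomes ready at level $t+1$. By induction, at least $2^{T-t-1}$ passes follow in conditional expectation before it returns. For different $k$ these periods are disjoint, because the calls are nested and each period begins after the child has returned. The total is at least $2^{T-t}$. □

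**Theorem 2.** *Let $h\ge730$ be even and $T\ge1$. There is a QP satisfying Assumptions 1–3, with at most $734hT+3h^2$ variables and only nonnegativity constraints, and an interior starting point, with the following properties. If $K<h^2/2$, Algorithm 2 makes at least $2^{T-3}$ passes in expectation. If $K\ge h^2/2$, it makes two passes.*

**Proof:** Use the network above with objective (3). Start with the coordinates in $Y_0$ equal to a small $\eta>0$ and all others equal to $1$.

While $w$ is inactive, the members of $Y_0$ have input $-1$. As long as one of them is inactive, each move therefore has length $O(\eta)$. For small $\eta$, all of $Y_0$ becomes active before any other coordinate reaches zero. After that, $w$ is the only inactive variable with negative input. The first pass thus ends with $W=Y_0+w$ and $N=Y_0$.

If $K\ge h^2/2$, then $Y_0$ is dropped and the second pass ends at the optimum. Otherwise an even voter is chosen with probability at least $1/4$, and Lemmas 6 and 7 apply. □

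## 5 Large thresholds

If $n\le K$, the algorithm never recurses. We therefore look for long runs of the QSP algorithm in low dimension. We first treat a linear objective, using deformed products of polygons in the sense of Amenta and Ziegler [1]. Rescaling coordinates to control a Euclidean rule goes back to Goldfarb and Sit [10]. Here we must also ensure that constraints which are dropped too early re-enter at once.

### 5.1 Linear passes

Let $P\subset\mathbb R^n$ be a polytope satisfying Assumption 2, and let $c^Tx$ be nonconstant on every edge. Let $d(W)$ be the orthogonal projection of $c$ onto $\{d:A_id=0,\ i\in W\}$. It is nonzero if $F_W\ne\emptyset$ and $|W|<n$. We call $A_jd(W)$ the *rate* of constraint $j$.

A *linear pass* repeats the following step until $|W|=n$: move to a point $x+\tau d(W)\in P$ with $\tau\ge0$, and add to $W$ a constraint that is tight there and has nonnegative rate. We allow rate zero so that limits of passes are included. A linear pass *from a vertex* starts with the constraints that have positive multipliers there.

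**Definition 1.** The pair $(P,c)$ has *length* $\Lambda$ if there are distinct vertices $v_0,\dots,v_\Lambda$, with $v_0$ the minimizer and $v_\Lambda$ the maximizer of $c^Tx$, such that for $i<\Lambda$ every linear pass from $v_i$ ends at $v_{i+1}$.

**Lemma 8.** *Let $L\ge3$ be odd, and let $(P,c)$ and $(P,-c)$ both have length $\Lambda$. There is a pair $(P',c')$, with two more variables and $2L$ more constraints, such that $(P',c')$ and $(P',-c')$ both have length $L(\Lambda+1)$.*

**Proof:** *The polygon.* For $1\le j\le L$ put $\nu_j=(k,k^2)$, where $k=L+1-j$, and put $\nu_{j+L}=-\nu_j$. Indices are taken modulo $2L$. These vectors are in clockwise order. Choose $e_j=e_{j+L}$ close to $\|\nu_j\|$, so that the inequalities $\nu_j^Ty\le e_j$ define a $2L$-gon.

Let $g=(1,0)$ and write $g=\alpha_j\nu_j+\beta_j\nu_{j+1}$. Then

$$\alpha_0=-\frac{L}{L-1},\quad\beta_0=-\frac1{L(L-1)},\qquad\alpha_j=-\frac{k-1}{k},\quad\beta_j=\frac{k}{k-1}\quad(1\le j<L).$$

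For $0\le j<L$ we thus have

$$\alpha_j<0,\qquad\beta_j>\alpha_j,\qquad g^T\nu_{j+1}>0,\qquad g^T(\nu_j+\nu_{j+1})>0. \tag{6}$$

*The product.* Define

$$P'=\{(x,y):x\in\theta P,\ \ (-1)^jB\,c^Tx+\nu_j^Ty\le e_j\text{ for all }j\},\qquad c'=(\gamma c,g).$$

We choose $B$ large, then $\gamma>0$ small, and then $\theta>0$ small. Scaling by $\theta$ affects neither directions nor multipliers. For small $\theta$, the fiber over each $x\in\theta P$ is a $2L$-gon, so $P'$ satisfies Assumption 2. Let $(v,j)$ be its vertex over $\theta v$ at which the new constraints $j$ and $j+1$ are tight.

Writing $\rho_j=((-1)^jBc,\nu_j)$ for the new rows, we have

$$c'=\alpha_j\rho_j+\beta_j\rho_{j+1}+(\kappa_jc,0),\qquad\kappa_j=\gamma+(-1)^jB(\beta_j-\alpha_j). \tag{7}$$

For $0\le j<L$, the sign of $\kappa_j$ is $(-1)^j$. Since $L$ is odd, $\kappa_{j+L}=\kappa_j$. The multipliers at $(v,j)$ are $\alpha_j$, $\beta_j$, and $\kappa_j$ times those at $v$. None is zero, so $c'$ is nonconstant on edges. The minimizer is $(v_0,0)$ and the maximizer is $(v_\Lambda,L)$.

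*The directions.* Fix $0\le j<L$, put $\sigma=(-1)^j$, and consider a linear pass from $(v,j)$. Let $W$ be its set of active old constraints and $J$ its set of active new ones. Initially $W$ consists of the constraints with positive multipliers for $\sigma c$ at $v$. Also $J=\emptyset$ if $j=0$, and $J=\{j+1\}$ otherwise.

Let $p=d(W)$ in the old problem $(P,c)$. The direction in $P'$ is $(\gamma p,g)$ minus a linear combination of the vectors $((-1)^iBp,\nu_i)$, $i\in J$. Its $x$-part is therefore a multiple of $p$. Suppose that $p\neq0$.

(a) If $j=0$ and $J=\emptyset$, the direction is $(\gamma p,g)$. Constraint $1$ has rate $L-\gamma B\|p\|^2>0$, and constraint $0$ has rate $-1+\gamma B\|p\|^2<0$.

(b) If $J=\{j+1\}$, the direction for $\gamma=0$ is

$$(s\sigma Bp,\ g-s\nu_{j+1}),\qquad s=\frac{g^T\nu_{j+1}}{B^2\|p\|^2+\|\nu_{j+1}\|^2}>0.$$

Constraint $j$ has rate $g^T\nu_j+s(B^2\|p\|^2-\nu_j^T\nu_{j+1})$. This tends to $g^T(\nu_j+\nu_{j+1})>0$ as $B\to\infty$. There are finitely many $p$ and $j$, so one $B$ makes all these rates positive. The signs persist for small $\gamma$.

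(c) If $J=\{j,j+1\}$, the direction $d=(d_x,d_y)$ satisfies $0<\|d\|^2=c'^Td=\kappa_jc^Td_x$ by (7).

In all three cases the $x$-part is a positive multiple of $\sigma p$. In (a) and (b), a tight constraint has positive rate, so the step has length zero. The only new constraint that can be added is $1$ in (a) and $j$ in (b). In (c), no further new constraint can become tight.

*The passes.* Suppose that $v$ is a nonfinal vertex of the sequence for $(P,\sigma c)$, with successor $v'$. By (a)–(c), the steps that add old constraints form a linear pass for $(\theta P,\sigma c)$, which must end at $\theta v'$. This requires a step of positive length, which is possible only in case (c). The pass in $P'$ therefore ends at $(v',j)$.

Suppose instead that $v$ maximizes $\sigma c^Tx$. Then $p=0$, and the pass stays in one fiber. If $j=0$, it first adds constraint $1$, as in (a). With $J=\{j+1\}$ we have $0<g^Td_y=\alpha_j\nu_j^Td_y$, so constraint $j$ has negative rate. The pass follows the edge and ends at $(v,j+1)$. Note that $v$ is the first vertex of the sequence for $(P,-\sigma c)$.

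Each $j=0,\dots,L-1$ thus contributes $\Lambda+1$ passes. Since $L-1$ is even, the last pass ends at $(v_\Lambda,L)$.

Finally, the substitution $y\mapsto-y$, $j\mapsto j+L$ turns $(P',-c')$ into the pair constructed from $(P,-c)$, and the same $B,\gamma,\theta$ serve for both. □

### 5.2 Passing to a strictly concave objective

**Theorem 3.** *Let $k\ge1$ and let $L\ge3$ be odd. There is a QP satisfying Assumptions 1–3, with $2k+1$ variables and $2Lk+2$ constraints, and an interior starting point, on which Algorithm 2 makes at least $L^k$ passes for every $K\ge2k+1$.*

**Proof:** The segment $[-1,1]$ has length $1$ for $c=\pm1$. Applying Lemma 8 $k$ times gives a pair $(P,c)$ of the required size and of length at least $L^k$. Put $f(x)=c^Tx-\frac\delta2\|x\|^2$, and start at an interior point within distance $\delta$ of $v_0$.

For $x\in F_W$, the vector $\delta(x(W)-x)$ is the projection of $c-\delta x$ onto the directions of $H_W$. It tends to $d(W)$ uniformly as $\delta\to0$. Hence, for small $\delta$, only vertices are stationary, and their multipliers have the same signs as for $c$. So Assumptions 1–3 hold. Since $|N|\le2k+1\le K$, there is no recursion.

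We claim that for small $\delta$ the $i$th pass ends at $v_i$, for every $i$. Otherwise, take a sequence $\delta\to0$ along which the first wrong pass has the same index $i$, adds the same constraints in the same order, and has convergent breakpoints. In the limit, each move is a nonnegative multiple of $d(W)$, and each added constraint is tight and has nonnegative rate. The limit is therefore a linear pass from $v_{i-1}$. This includes the case $i=1$, because all multipliers at $v_0$ are negative. It does not end at $v_i$, contrary to Definition 1. □

## 6 Expected worst-case complexity

Let $R(m,K)$ be the supremum of the expected number of passes of Algorithm 2 over all QPs with $m$ constraints that satisfy Assumptions 1–3, in any dimension and from any interior point. Adding constraints that are never tight changes nothing, so instances with fewer than $m$ constraints also give lower bounds.

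**Theorem 4.** *For all sufficiently large $m$ and all $0\le K\le m$,*

$$\ln R(m,K)=\Theta\left(\frac m{\sqrt{K+1}}+K\ln\frac{em}K\right),$$

*with absolute implied constants.*

**Proof:** The upper bound follows from Theorem 1 and $\sum_{k\le K}\binom mk\le(em/K)^K$.

If $K\le m^{2/3}$, let $h$ be the least even integer with $h\ge730$ and $h^2>2K$, and let $T=\lfloor(m-3h^2)/(734h)\rfloor$. Theorem 2 gives $\ln R(m,K)=\Omega(m/\sqrt{K+1})$.

If $K\ge3$, let $k=\min\{\lfloor(K-1)/2\rfloor,\lfloor(m-2)/6\rfloor\}$, and let $L$ be the largest odd integer not exceeding $(m-2)/(2k)$. Then $k=\Omega(K)$ and $L\ge\max\{3,m/(2K)\}$, so $L^3\ge em/K$. Theorem 3 gives $\ln R(m,K)=\Omega(K\ln(em/K))$.

For $K<3$ the first term dominates, and for $K>m^{2/3}$ the second does. In between, both lower bounds apply. □

The first term decreases in $K$ and the second increases. They have the same order when $K$ has order $(m/\ln m)^{2/3}$. This gives the following.

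**Corollary 1.** *For a threshold $K=K(m)\le m$, we have $R(m,K)=2^{o(m)}$ if and only if $K\to\infty$ and $K=o(m)$. Moreover,*

$$\min_K\ \ln R(m,K)=\Theta(m^{2/3}\ln^{1/3}m),$$

*and this order is attained exactly when $K=\Theta((m/\ln m)^{2/3})$.*

The instances of Theorem 2 become trivial when the threshold is raised. One might therefore hope to do better by choosing $K$ for each instance separately. The last theorem rules this out.

**Theorem 5.** *For every sufficiently large $m$, there is a QP with $m$ constraints satisfying Assumptions 1–3, and an interior starting point, on which Algorithm 2 makes $\exp\Omega(m^{2/3}\ln^{1/3}m)$ passes in expectation for every threshold $K$.*

**Proof:** Let $h$ be the least even integer with $h\ge(m/\ln m)^{1/3}$. Put $T=\lfloor(m/2-3h^2)/(734h)\rfloor$ and $k=h^2/4-1$. Let $L$ be the largest odd integer with $2Lk+2\le m/2$. Both $T$ and $k\ln L$ have order $m^{2/3}\ln^{1/3}m$.

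Take the Cartesian product of the instances of Theorems 2 and 3, with the sum of their objectives and the pair of their starting points. The second factor has $h^2/2-1$ variables. The points $x(W)$ and the multipliers are computed separately in the two factors. Hence Assumptions 1–3 hold, and a pass in the product induces a pass in each factor, with some straight moves subdivided.

Let $N_1$ be the number of negative multipliers after the first pass. Then $h^2/2\le N_1<h^2$.

If $K\ge N_1$, the network factor is optimal after the second pass. From then on $|N|<h^2/2\le K$. There is no recursion, and the second factor forces at least $L^k$ passes.

If $K<N_1$, the algorithm chooses among $h^2$ active constraints, and takes an even voter of $Y_0$ with probability $1/4$. Lemmas 5 and 6 hold for the network parts of $E$ and $W$. So does Lemma 7, if we count the constraints of the second factor as neutral: we have $K\le h^2$, and there are at most $2h^2+h^2/2\le3h^2$ neutral candidates. The expected number of passes is at least $2^{T-3}$. □

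## 7 Conclusion

For nondegenerate strictly concave QPs and warm-started recursion, we have determined the worst-case complexity of RQSP at every threshold, up to a constant factor in the exponent. We have not tried to optimize the constants.

Two questions remain. The proof of Lemma 7 uses both the uniform choice of the constraint and the warm start, and we do not know whether changing either can lower the exponent $2/3$. The instances of Section 4 also depend on stationary points with few active constraints, so they leave open the best threshold for linear objectives.
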